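# Approaching the Goemans–Williamson ratio for maximum cut with limited unbalance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximum weight cut of an $n$-vertex graph whose two shores may differ in size by at most $\eta n$. We give two randomized algorithms. The ratios below hold in expectation, up to any fixed $\epsilon>0$, in polynomial time. The first algorithm has ratio $0.8783$ for $\eta\ge1/3$, within $0.00027$ of the Goemans–Williamson constant $\alpha_{GW}$. Its analysis counts the zeros of a Gaussian process along a great circle. For $0<\eta<1/3$, using a computer-assisted inequality of Austrin, Benabbas and Georgiou, we show that its ratio exceeds their $0.8776$. The second algorithm has ratio $\alpha_{GW}-O((1-\eta)^2)$, whereas the loss previously known was linear in $1-\eta$. We obtain no improvement for $\eta=0$.

*Keywords:* Maximum cut; Balance constraint; Semidefinite hierarchy; Threshold rounding

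## 1. Introduction

Let $G=(V,E)$ be a graph on $n$ vertices with edge weights $w_{ij}\ge0$, and let $0\le B<n$. Maximum Cut with Limited Unbalance (MaxCUT-LU) asks for a heaviest cut among those whose shores differ in size by at most $B$. We write $\eta=B/n$. One end of the range is Max Bisection. The other is Max Cut, for which Goemans and Williamson [9] obtained the ratio $\alpha_{GW}=0.8785672\ldots$.

Taking two disjoint copies of a graph reduces Max Cut to MaxCUT-LU, for every $\eta$. Hence no ratio above $\alpha_{GW}$ is possible under the Unique Games Conjecture, unless P = NP [10,11]. A recent preprint [12] states this hardness of Max Cut without the conjecture.

Galbiati and Maffioli [8], extending work of Ye [15], gave ratios between $0.699$ and $0.798$ for $\eta\le0.8$, and the ratio $0.87856(1+\eta)/2$ for larger $\eta$. Later the ratio for Max Bisection was raised to $0.85$ by Raghavendra and Tan [14], and to $0.8776$ by Austrin, Benabbas and Georgiou [1]. The rounding of [1] multiplies the average bias by a constant smaller than one, so it carries over to MaxCUT-LU. We therefore compare our results with
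$$\max\{0.8776,\ 0.87856(1+\eta)/2\}.$$

In this paper we prove the following ratios, each up to an arbitrary fixed $\epsilon>0$.

- Theorem 9 gives $0.8783$ for $\eta\ge1/3$.
- Theorem 11 gives $0.8776+0.0006\lambda+0.0001\lambda^2$, with $\lambda=5\eta/(1+2\eta)$, for $\eta\le1/3$. Only this result depends on the computer-assisted inequality of [1].
- Theorem 15 gives $\alpha_{GW}-C_0(1-\eta)^2$ for an absolute constant $C_0$, which we do not compute.

The first two improve the comparison value for $0<\eta\le0.999$. The third improves it for all $\eta<1$ close enough to $1$. Table 3, in the last section, lists some values.

Several related problems have been studied. When one shore has an arbitrary prescribed size, ratios above about $0.858$ are Unique-Games-hard [2]. For Max Bisection, Brakensiek, Huang, Potechin and Zwick [6] showed that low global correlation of the vector solution cannot by itself give the ratio $0.87853$. Theorem 15 passes this value for $\eta$ near $1$. For simultaneous Max Cut, which has no balance constraint, Bhangale et al. [5] found and verified by computer a nonlinear bias function with ratio $0.8780$. Their rounding and that of [1] are the closest to our first algorithm.

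Section 2 sets up the relaxation. Sections 3 and 4 treat small and large unbalance, and Section 5 collects the results.

## 2. The formulation

The problem, which we assume feasible, is
$$w^*=\max\Big\{\sum_{ij\in E}w_{ij}\frac{1-x_ix_j}2:\ \Big|\sum_ix_i\Big|\le B,\ x\in\{-1,1\}^n\Big\}.$$
A random cut with shores as equal as possible shows that the total weight $w(E)$ is at most $2w^*$. We fix a small $\epsilon>0$ and assume $n\ge1/\epsilon$, since smaller instances can be enumerated. Errors of numerical precision are absorbed in $\epsilon$, as usual.

The next two lemmas adapt the conditioning and rounding method of [14,4,1] to an inequality constraint.

**Lemma 1.** *In time polynomial for fixed $\epsilon$ one can find unit vectors $v_0$ and $v_i=\mu_iv_0+\sigma_iu_i$, where $\sigma_i=\sqrt{1-\mu_i^2}>0$ and the $u_i\perp v_0$ are linearly independent unit vectors, such that*
$$\sum_{ij\in E} w_{ij}\frac{1-v_i\cdot v_j}{2}\ge(1-4\epsilon)w^*,\qquad\Big|\sum_i\mu_i\Big|\le B,$$
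$$|\mu_i\pm\mu_j|\le1\pm v_i\cdot v_j,\qquad\frac1{n^2}\sum_{i,j}|u_i\cdot u_j|\le2\epsilon .$$

**Proof.** Let $N=\lceil\epsilon^{-5}\rceil$. Maximize the objective over pseudo-expectations $\tilde E$ of degree $2N+4$ on the cube (the Lasserre relaxation). Impose $\tilde E[\chi\,(B\pm\sum x_i)]\ge0$ for every indicator $\chi$ of an assignment to at most $N$ variables. Conditioning on such an assignment preserves the second and third properties.

Conditioning on one more random variable lowers the average variance, in expectation, by at least the average of $\mathrm{Cov}(x_i,x_j)^2$. So after some number of steps less than $N$, the latter average has expectation at most $\epsilon^5$. With probability at least $1-\epsilon$, the average of $|\mathrm{Cov}(x_i,x_j)|$ is then at most $\epsilon^2$. The expected objective is unchanged, so one of these outcomes has value at least $w^*-\epsilon w(E)$. Find it by enumeration and take its Gram vectors.

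Finally, for $i\ge1$, multiply $v_i$ by $1-\epsilon$ and restore its length in a new coordinate of its own. This corresponds to flipping each variable independently with probability $\epsilon/2$. It keeps the second and third properties, costs at most $\epsilon w(E)$, and makes $\sigma_i^2\ge\epsilon$. The last property follows. ■

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. To a *threshold* $t$ we associate the *bias* $r=2\Phi(t)-1$ and the number $U=e^{-t^2/2}$. Note that $U$ is a concave function of $r$.

Given thresholds $t_i$, the procedure *round* draws a standard Gaussian vector $g$ and sets $x_i=\mathrm{sgn}(t_i+g\cdot u_i)$. It then moves uniformly chosen vertices out of the larger shore until the cut is feasible.

**Lemma 2.** *If $|\sum_ir_i|\le B$, the moves cost $O(\sqrt\epsilon)\,w^*$ in expectation.*

**Proof.** We have $E x_i=r_i$, and the Hermite expansion gives $|\mathrm{Cov}(x_i,x_j)|\le|u_i\cdot u_j|$. So $\sum x_i$ has standard deviation at most $n\sqrt{2\epsilon}$. Each vertex is therefore moved with probability $O(\sqrt\epsilon)$. ■

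It remains to study one edge $ij$ before the moves. We negate its second endpoint and put
$$a=\mu_i,\quad b=-\mu_j,\quad t_a=t_i,\quad t_b=-t_j,\quad\rho=-v_i\cdot v_j,\quad z=-u_i\cdot u_j .$$
Subscripts $a,b$ refer to the endpoints after this change. Let $W=\rho-ab=z\sigma_a\sigma_b$ and $h=\operatorname{artanh}\mu$. The inequalities $|a\pm b|\le1\pm\rho$ are equivalent to
$$-e^{-|h_a+h_b|}\le z\le e^{-|h_a-h_b|}.\tag{1}$$
Since $1\pm ab=\sigma_a\sigma_b\cosh(h_a\pm h_b)$, they imply
$$1\mp\rho\le(1\mp ab)\frac{1-z^2}{1+z^2}\qquad\text{when }\pm z\ge0.\tag{2}$$

The edge contributes $(1+\rho)/2$ to the relaxation. It is cut with probability $(1+\Gamma)/2$, where $\Gamma=E[\mathrm{sgn}(t_a+X_a)\,\mathrm{sgn}(t_b+X_b)]$ and $X_a,X_b$ are standard normal with correlation $z$. Plackett's identity [13] says that the derivative of a bivariate normal orthant probability in the correlation is the density. It gives
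$$\Gamma=r_ar_b+\frac2\pi U_aU_b\int_0^z\mathcal K(\zeta)\,d\zeta,\qquad
\mathcal K(\zeta)=\frac1{\sqrt{1-\zeta^2}}\exp\Big(\frac{t_at_b\,\zeta}{1+\zeta}-\frac{\zeta^2(t_a-t_b)^2}{2(1-\zeta^2)}\Big).\tag{3}$$
With $\xi=(t_b-zt_a)/\sqrt{1-z^2}$ we also have
$$\frac{\partial\Gamma}{\partial r_a}=2\Phi(\xi)-1,\qquad\mathcal K(z)=\frac{e^{-\xi^2/2}}{U_b\sqrt{1-z^2}},\tag{4}$$
and likewise with $a$ and $b$ exchanged. When the threshold is an odd function of $\mu$, symmetry lets us assume $a\ge|b|$.

## 3. The algorithm for small unbalance

Let $k=\sqrt{0.967}$ and define an odd function $r$ by
$$r(\mu)=\begin{cases}2\Phi(k\operatorname{artanh}\mu)-1,&0\le\mu\le0.87,\\ r(0.87)+0.89(\mu-0.87),&0.87\le\mu\le1.\end{cases}$$
For $\eta<1/3$ we also need a function built from the parameters of [1]:
$$r^0(\mu)=0.8056\,\mu-0.1944\cdot1.618\,\max(0,-\mu-0.478).$$
Put $r^\lambda=(1-\lambda)r^0+\lambda r$.

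**Algorithm 3.**

1. Compute the vectors of Lemma 1.
2. If $\sum_ir(\mu_i)<0$, replace $v_0$ by $-v_0$.
3. Let $\lambda$ be the largest number in $[0,1]$ with $\sum_ir^\lambda(\mu_i)\le B$.
4. Apply *round* with the biases $r^\lambda(\mu_i)$.

The value $\lambda=0$ is admissible because $r^0(\mu)\le0.8056\mu$. The chosen biases have sum in $[0,B]$, so Lemma 2 applies.

We first analyse $\lambda=1$. Set $\alpha=0.8783$ and
$$F=1+\Gamma-\alpha(1+\rho).$$
Our aim is to prove $F\ge0$. Let $t(\mu)$ and $U(\mu)$ correspond to the bias $r(\mu)$, and let $\Lambda=U/\sigma$. We use the following rounded values.

| $\mu$ | 0.5 | 0.6 | 0.7 | 0.75 | 0.8 | 0.87 |
|---|---|---|---|---|---|---|
| $t$ | 0.5402 | 0.6816 | 0.8529 | 0.9568 | 1.0803 | 1.3109 |
| $r$ | 0.4109 | 0.5045 | 0.6063 | 0.6613 | 0.7200 | 0.8101 |
| $\Lambda$ | 0.9980 | 0.9909 | 0.9733 | 0.9566 | 0.9298 | 0.8589 |

**Lemma 4.** *For $0\le\mu<1$ the following hold.*

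(i) *$k\sqrt{2/\pi}\,(\mu+\mu^3/6)\le r(\mu)\le0.932\mu$, and $r$ is convex on $[0,0.87]$.*

(ii) *$|r(\mu)-0.89\mu|\le0.11/3$.*

(iii) *$\Lambda\ge0.85$. On $[0,0.87]$, $\Lambda$ first increases from $1$ and then decreases, and $\Lambda\le1.001$.*

(iv) *$t$ is a $1$-Lipschitz function of $h$.*

**Proof.** On $[0,0.87]$ we have $h\le\mu+\mu^3$, because $(h-\mu)/\mu^3$ increases and is below $1$ at $0.87$. On this interval
$$r'=k\sqrt{2/\pi}\,\exp(2\ln\cosh h-k^2h^2/2).$$
The exponent minus $\mu^2/2$ has $h$-derivative $\mu+\mu^3-k^2h\ge0$. So $r'$ increases and is at least $k\sqrt{2/\pi}(1+\mu^2/2)$. This proves (i) on $[0,0.87]$. On the affine part it suffices to check the endpoints.

The cubic bound gives $0.89\mu-r\le0.0365$, and convexity gives $r-0.89\mu\le0.0359$. This is (ii).

Put $s=-\ln(1-\mu^2)$. Comparing power series in $\mu$ gives $d(h^2)/ds=h/\mu\ge1+s/3$. Hence, for all $|\mu|<1$,
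$$s/2-k^2h^2/2\le0.0165\,s-k^2s^2/12\le0.00085.\tag{5}$$
On $[0,0.87]$ the left side is $\ln\Lambda$, and its $h$-derivative $\tanh h-k^2h$ is concave. This gives (iii) there. For $\mu\ge0.87$, concavity of $U$ and $U(1)>0.2$ give $U\ge0.2+1.715(1-\mu)\ge0.85\sigma$. The last step follows by squaring.

Finally, $dt/dh$ equals $k$ on the first piece and $0.89\sqrt{\pi/2}\,\sigma/\Lambda<1$ on the second. ■

The next two lemmas dispose of the edges for which simple estimates suffice.

**Lemma 5.** *Let $r_a$ be any bias between $0$ and $a$, and $r_b$ any bias between $0$ and $b$. If $z\le0$ and $ab\le0$, or if $z\le-1/2$, then $F\ge0$.*

**Proof.** Put $\zeta=-z$. A threshold function has variance $1-r^2$ and Hermite weight $\frac2\pi U^2$ in degree one. Enclosing the square $[-t,t]^2$ in a disc shows that $U^2\le1-r^2$. By Cauchy–Schwarz,
$$|\Gamma-r_ar_b|\le\big(\tfrac2\pi\zeta+(1-\tfrac2\pi)\zeta^2\big)\sqrt{(1-r_a^2)(1-r_b^2)}.$$
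The square root is at most $1+r_ar_b$. Together with (2), this gives
$$\frac{1+\Gamma}{1+\rho}\ge\frac{1+r_ar_b}{1+ab}\cdot\frac{(1+0.36\zeta)(1+\zeta^2)}{1+\zeta}.$$
The second factor is always at least $0.9$, and at least $0.98$ for $\zeta\ge1/2$. If $ab\le0$, the first factor is at least $1$. If $ab>0$ and $\zeta\ge1/2$, then (1) gives $ab\le\tanh^2(\frac12\ln2)=1/9$, so the first factor is at least $0.9$. ■

**Lemma 6.** *With the biases $r(a),r(b)$:*

(a) *if $ab>0$ and $-1/2<z<0$, then $F\ge0.025$;*

(b) *if $z\ge0$, and $\rho\le0.3$ or $z\le1/6$, then $F\ge0.004$;*

(c) *if $z\ge1/6$, $\rho\ge0.3$ and $\max(|a|,|b|)\ge0.87$, then $F\ge0$.*

**Proof.** Assume $a\ge|b|$ and let $P=|ab|$. Write $F=F_0+(\Gamma-r_ar_b)-\alpha W$, where $F_0=0.1217+r_ar_b-\alpha ab$. For $b\ge0$, Lemma 4(i) gives $r_ar_b\ge0.6156P+0.205P^2$, so
$$F_0\ge0.1217-0.2627P+0.205P^2\ge0.0375.\tag{6}$$

(a) By (3), $\Gamma-r_ar_b\ge-\frac2\pi U_aU_b\arcsin|z|\ge-\frac23U_aU_b|z|$. If $a\le0.87$, Lemma 4(iii) gives $F\ge F_0$. Otherwise $U_a\le0.424$, and (1) gives $|z|\le\sigma_a\sigma_b/1.87$. Then
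$$F_0-F\le|z|(0.283-\alpha\sigma_a\sigma_b)\le\frac{0.283^2}{4\alpha\cdot1.87}<0.0125 .$$

For (b) and (c) we first bound the integral in (3). Let $z=e^{-l}>0$. By (1) and Lemma 4(iv), $|t_a-t_b|\le l$. Using $\mathcal K\ge1+\ln\mathcal K$, the mean of $\mathcal K$ on $[0,z]$ is at least
$$1+t_at_b\Big(1-\frac{\ln(1+z)}z\Big)-\frac{z^2}6\Big(\frac{l^2}{1-z^2}-1\Big).$$
Since $e^{2l}-1\ge5l^2$, the subtracted term is at most $e^{-2l}(l^2-0.8)/6<0.013$. The coefficient of $t_at_b$ lies in $[0,z/2]$, and is at least $0.075$ for $z\ge1/6$. If $b<0$, the middle term is at least $-zl^2/8>-0.068$. Thus $\Gamma-r_ar_b\ge\kappa W$, and so $F\ge F_0-(\alpha-\kappa)W$, whenever
$$\kappa\le\begin{cases}0.585\,\Lambda_a\Lambda_b,&b<0,\\0.628\,\Lambda_a\Lambda_b,&b\ge0,\\ \frac2\pi\Lambda_a\Lambda_b(0.987+0.075\,t_at_b),&b\ge0,\ z\ge1/6.\end{cases}\tag{7}$$
This also holds for $z=0$. Moreover $W\le(1-a)(1+b)$ by (1).

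(b) There are four cases.

- Let $b\ge0$ and $z\le1/6$. Take $\kappa=0.453$ and use $W\le(1-P)/6$. Then (6) gives $F\ge0.0508-0.1919P+0.205P^2>0.005$.
- Let $b\ge0$ and $\rho\le0.3$. Then $b^2\le P\le0.3$, so we may take $\kappa=0.528$. Hence $\Gamma\ge0.528\rho$ and $F>0.016$.
- Let $b<0$ and $W\le1/4$. Here $F_0\ge0.1217$ by Lemma 4(i), and $\kappa=0.422$ gives $F>0.007$.
- Let $b<0$ and $W>1/4$. Then $\rho\le0.3$, $a<0.75$ and $|b|<0.5$. So $|r_ar_b|\le0.725P$, and we may take $\kappa=0.557$. Since $W=\rho+P$ and $P\le(1-\rho)^2/4$, we get $F\ge0.1217-0.3213\rho-0.042(1-\rho)^2>0.004$.

(c) Here $b\ge a-0.7>0$, and (7) allows any $\kappa\le0.5411\,\Lambda_b(0.987+0.098\,t_b)$. For constant $\kappa<\alpha$, the lower bound $F_0-(\alpha-\kappa)(1-a)(1+b)$ is affine in $a\in[0.87,1]$. At $a=1$ it is positive by (6). At $a=0.87$ it is at least
$$0.1217+0.81\,r(b)-0.7642\,b-0.13(1+b)(\alpha-\kappa).\tag{8}$$

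On each interval of Table 1, replace $r(b)$ by the affine minorant with the listed endpoint values. The first minorant comes from Lemma 4(ii). The second and third come from the tangents at $0.6$ and $0.7$. The last comes from $r'>1.2$ on $(0.8,0.87)$ and the value $r(1)>0.925$. Expression (8) becomes affine in $b$ and is positive at both endpoints. ■

**Table 1.** Verification of (8).

| interval for $b$ | $\kappa$ | minorant at the endpoints | (8) at the endpoints exceeds |
|---|---|---|---|
| $[0,0.5]$ | 0.532 | −0.037, 0.408 | 0.04, 0.002 |
| $[0.5,0.7]$ | 0.547 | 0.407, 0.6016 | 0.004, 0.0008 |
| $[0.7,0.8]$ | 0.538 | 0.606, 0.713 | 0.002, 0.008 |
| $[0.8,1]$ | 0.502 | 0.720, 0.925 | 0.005, 0.008 |

We turn to the critical edges, those with $\rho\ge0.3$ and $|a|,|b|\le0.87$. Let $\rho=\cos\psi$, $S=\sin(\psi/2)$ and $C=\cos(\psi/2)$. Then $\psi<1.267$ and $S^2\le0.35$.

Join $v_i$ to $-v_j$ by a great-circle arc $\mu(\tau)v_0+\sigma(\tau)u(\tau)$, with $|\tau|\le\psi/2$. Write $\mu(\tau)=m\cos\tau+p\sin\tau$. The conditions on $a$ and $b$ become
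$$|m|\le C,\qquad|p|\le S,\qquad|m|C+|p|S\le0.87.\tag{9}$$
In particular $A=m^2+p^2=\mu^2+\mu'^2\le0.87$. Along the arc, $h'=\mu'/\sigma^2$ and $|u'|=\sqrt{1-A}/\sigma^2$.

If the edge is not cut, the process $kh(\tau)+g\cdot u(\tau)$ has a zero. We use Rice's formula [3]: a $C^1$ Gaussian process $Y$ with nonvanishing variance has on average $\int E[|Y'(\tau)|\mid Y(\tau)=0]\,f_{Y(\tau)}(0)\,d\tau$ zeros, where $f$ denotes the density. Since $u'\perp u$, it gives
$$\frac{1-\Gamma}2\le\frac1\pi\int_{-\psi/2}^{\psi/2}N\,d\tau,\qquad N=e^{-k^2h^2/2}\,\frac{\sqrt{1-A}}{\sigma^2}\,M(ky).\tag{10}$$
Here $y=|\mu'|/\sqrt{1-A}$ and $M(x)=\sqrt{\pi/2}\,E|x+Z|$, with $Z$ standard normal. Define
$$L=-\ln(1-A),\qquad q=\ln(1+y^2)=L-s,\qquad c=c(L)=k^2L/6-0.033,$$
where $s=-\ln\sigma^2$ as before. The numbers $L$ and $c$ are constant along the arc.

**Lemma 7.** $\ln N\le c\,(q-L/2)+\min(0.000124,\ 0.0055\,q^2)$.

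**Proof.** We have $\ln N=(s/2-k^2h^2/2)+\nu(q)$, where $\nu(q)=\ln M(ky)-q/2$. Put $Y=k^2y^2$ and $G=\sum_{j\ge0}Y^j/(2j+1)!!$. Then
$$M(ky)=e^{-Y/2}(1+YG),\qquad M'(ky)=ky\,e^{-Y/2}G.$$
With $D=k^2/3+0.033=1/3+0.022$, we obtain
$$2\nu'(q)+0.033=\frac{k^2(G-1)+0.033\,YG}{1+YG}\le\frac{DY}{1+0.78Y}.$$
To check the inequality, clear denominators and compare coefficients. Those of $Y$ agree. For $Y^j$ with $j\ge2$ we need
$$\frac{k^2}{4j^2-1}+\frac{0.033}{2j-1}+0.78\Big(\frac{k^2}{2j-1}+0.033\Big)\le D.$$
The left side is largest for $j=2$, where it is below $0.353$.

Next, $0.78k^2\ge3/4$ and $y^{-2}=1/(e^q-1)\ge1/q-1/2$. Hence $Y/(1+0.78Y)\le k^2q/(1+q/4)$. Integrating from $\nu(0)=0$,
$$\nu(q)\le-0.0165\,q+\frac{k^2q^2}{12}+\frac{k^2}2\int_0^q\frac{x\,(0.022-x/12)}{1+x/4}\,dx .$$
The last term is at most $0.0055q^2$. It is also at most $k^2\cdot0.264^3/144<0.000124$. Now add (5) and use $s+q=L$. ■

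**Lemma 8.** *With the biases $r(a),r(b)$, if $\rho\ge0.3$ and $|a|,|b|\le0.87$, then $F\ge0$.*

**Proof.** Let $Q$ be the logarithm of the mean of $N$ on the arc. By (10) it suffices to show that $Q\le\ln R(\psi)$, where
$$R(\psi)=\pi\big(1-\alpha\cos^2(\psi/2)\big)/\psi.$$
The definition of $\alpha_{GW}$ gives $R\ge1+\pi(\alpha_{GW}-\alpha)C^2/\psi$. So $\ln R\ge0.000853$ for $\psi\le0.825$. On $[0.825,1.267]$ the function $R$ increases, because $\psi^2R'$ is positive at $0.825$ and has derivative $\frac{\pi\alpha}2\psi\cos\psi$.

*Case 1: $L\le L_0=0.198/k^2$, that is, $c\le0$.* The function $c(q-L/2)+0.0055q^2$ is convex on $[0,L]$. At $q=0$ it is at most $3\cdot0.033^2/(4k^2)<0.00085$. At $q=L$ it is at most $0.00024$. So $Q<0.00085$.

In the other cases $0<c<1$. Since $e^{q-L/2}=\sigma^2e^{L/2}$, Lemma 7 and Jensen's inequality give
$$Q\le0.000124+c(L)\ln J,$$
where $J$ is the mean of $\sigma^2e^{L/2}$ on the arc. With $\beta=\sin\psi/\psi$, direct integration gives
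$$J=\frac{1+\beta}2e^{-L/2}+\Big(\frac{1-\beta}2+\beta p^2\Big)e^{L/2}.\tag{11}$$
Let $J(\psi,L)\ge J$ be this expression with $S^2$ in place of $p^2$. It is log-convex in $L$. It increases with $\psi$, because $\beta$ decreases and $\beta S^2$ increases. Both facts remain true with $0.55S^2$ in place of $S^2$.

*Case 2: $L_0<L\le1.46$.* Take the first row of Table 2 with $\psi\le\psi_j$. In each row,
$$y_0\ge\ln J(\psi_j,L_0),\qquad y_1\ge\max\{0,\ln J(\psi_j,L_j)\}.$$
For $L=(1-x)L_0+xL_j$ with $x\in[0,1]$, convexity gives $c(L)\ln J\le c(L_j)\,x\,((1-x)y_0+xy_1)$. Hence
$$Q\le0.000124+c(L_j)\max\{y_1,\ y_0/4+y_1/2\}\le Q_j .$$
The range $L_j<L\le1.46$ occurs only in the first five rows. There $J\le1$ by convexity, since $J(0.98,1.46)<1$, and again $Q\le Q_j$. The first $Q_j$ is below $0.000853$. Every later one is below the last entry of the preceding row.

**Table 2.** Verification of Case 2.

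| $\psi_j$ | $L_j$ | $y_0$ | $y_1$ | $Q_j$ | $\ln R(\psi_j)\ge$ |
|---|---|---|---|---|---|
| 0.825 | 0.462 | 0.0700 | 0 | 0.000850 | 0.000974 |
| 0.838 | 0.485 | 0.0742 | 0 | 0.000963 | 0.00125 |
| 0.86 | 0.53 | 0.0812 | 0 | 0.00119 | 0.00213 |
| 0.91 | 0.66 | 0.0971 | 0 | 0.00191 | 0.0057 |
| 0.98 | 1 | 0.119 | 0 | 0.0040 | 0.0136 |
| 1.05 | 1.46 | 0.141 | 0.050 | 0.0124 | 0.0239 |
| 1.13 | 1.46 | 0.164 | 0.111 | 0.0226 | 0.0376 |
| 1.2 | 1.46 | 0.183 | 0.161 | 0.0328 | 0.0503 |
| 1.267 | 1.46 | 0.200 | 0.205 | 0.0417 | |

*Case 3: $L>1.46$.* By (9),
$$0.767<A\le0.87^2+(|p|-0.87S)^2/C^2.$$
For $0.74S\le|p|\le S$ the right side is at most $0.766$. Hence $p^2\le0.55S^2$. Also $L<2.05$ and $c<0.3$.

Evaluate (11) with $p^2=0.55S^2$ at $L=1.46$ and $L=2.05$. For $\psi\le1.13$ this gives $J\le1$, so $Q\le0.000124$. For $1.13<\psi\le1.267$ it gives $J\le1.07$, so $Q<0.021<\ln R(1.13)$. ■

**Theorem 9.** *If $\eta\ge1/3$, Algorithm 3 returns a feasible cut of expected weight at least $(0.8783-O(\sqrt\epsilon))\,w^*$.*

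**Proof.** By Lemma 4(ii), $\frac1n\sum r(\mu_i)\le0.89\eta+0.11/3\le\eta$. So $\lambda=1$. Lemmas 5, 6 and 8 together cover every edge and give $F\ge0$. Sum over the edges and apply Lemmas 1 and 2. ■

### 3.1. The choice of $\lambda$

For $\eta<1/3$ the algorithm may choose $\lambda<1$. We use the following computer-assisted result [1, Sections 5 and 7]. Let $c_0=0.8056$ and $f(x)=1.618\max(0,x-0.478)$. Suppose that $|\mu_i\pm\mu_j|\le1\pm v_i\cdot v_j$, and that the endpoints have biases
$$r_l=\mathrm{sgn}(\mu_l)\big(c_0|\mu_l|+(1-c_0)f_l\big),\qquad0\le f_l\le f(|\mu_l|),\quad l\in\{i,j\}.$$
If $\mu_i\mu_j<0$, suppose also that $\max(f_i,f_j)\ge f(\min(|\mu_i|,|\mu_j|))$. Then $1+\Gamma\ge0.8776(1+\rho)$. The biases $r^0$ satisfy these conditions.

**Lemma 10.** *With the biases $r^\lambda$, every edge satisfies*
$$1+\Gamma\ge(0.8776+0.0006\lambda+0.0001\lambda^2)(1+\rho).$$

**Proof.** Let $\Delta=r-r^0$. We need three facts:

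- $-0.0061\le\Delta\le0.121$;
- $|\Delta(\mu)|\le0.06$ for $\mu\le0$;
- if $\Delta(\mu)<0$, then $|r^\lambda(\mu)|\le r(0.51)$, and so $U\ge0.85$.

For $\mu\ge0$, Lemma 4(i) gives $\Delta\ge-0.0033$, with $\Delta\ge0$ beyond $0.41$, and convexity gives $\Delta\le\Delta(1)<0.121$. The same lemma gives $\Delta(-\mu)\le0.057$. The function $-\Delta(-\mu)$ is convex on $[0,0.478]$ and on $[0.478,0.87]$, and decreases afterwards. It is below $0.0061$ at $0.478$, and negative at $0.51$ and $0.87$. This proves the three facts.

Lemma 5 applies to $r^\lambda$, so consider an edge that it does not cover. Regard $\Gamma$ as a function of $\lambda$, and let $F$ refer to $\lambda=1$. If $\Gamma''\le2d$ on $[0,1]$, then
$$1+\Gamma(\lambda)\ge(0.8776+0.0007\lambda)(1+\rho)+\lambda F-d\lambda(1-\lambda).$$
So it suffices to obtain $d\le F$ or $d\le0.0001(1+\rho)$.

Put $\Delta_a=\Delta(\mu_i)$ and $\Delta_b=-\Delta(\mu_j)$. Differentiating (4),
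$$\Gamma''=\mathcal K(z)\Big(2\Delta_a\Delta_b-z\,\Delta_a^2\frac{U_b}{U_a}-z\,\Delta_b^2\frac{U_a}{U_b}\Big).$$
If $\Delta_a\Delta_b>0$, then $\Delta$ is negative at one endpoint. Hence $2\Delta_a\Delta_b\le0.0015$ in all cases.

Let $z\ge0$. If $\Delta_a\Delta_b\le0$, then $\Gamma''\le0$. Otherwise we may assume $|\Delta_b|\le0.0061$ and $U_b\ge0.85$. For $z\le1/6$, (4) gives $\Gamma''\le0.0018$. For $z\ge1/6$, maximizing over $\Delta_a$ and using $\mathcal K(z)\le1/(U_a\sqrt{1-z^2})$ gives
$$\Gamma''\le\frac{\sqrt{1-z^2}}z\cdot\frac{\Delta_b^2}{U_b}\le0.00026 .$$
Thus $d\le F$ when Lemma 6(b) applies. When it does not, $\rho\ge0.3$ and $d=0.00013\le0.0001(1+\rho)$.

Finally, let $-1/2<z<0$ and, by symmetry, $a,b>0$. Then $\mathcal K(z)\le1.155$. We have $U_a\ge0.85\sigma_a\ge0.85|z|$. We also have $U_b\ge1-r_b\ge1-0.97b\ge\frac13\sqrt{1-b}\ge|z|/3$. Hence
$$\Gamma''\le1.155\,(0.0015+0.121^2/0.85+3\cdot0.06^2)<0.05,$$
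and Lemma 6(a) gives $d\le F$. ■

**Theorem 11.** *Let $0\le\eta\le1/3$ and $\lambda_\eta=5\eta/(1+2\eta)$. Algorithm 3 returns a feasible cut of expected weight at least*
$$\big(0.8776+0.0006\lambda_\eta+0.0001\lambda_\eta^2-O(\sqrt\epsilon)\big)w^*.$$

**Proof.** We have $\frac1n\sum r^\lambda(\mu_i)\le0.8056(1-\lambda)\eta+\lambda(0.89\eta+0.11/3)$. For $\lambda=\lambda_\eta$ and $\eta\le1/3$ this is at most $\eta$. So the algorithm chooses $\lambda\ge\lambda_\eta$. Now apply Lemmas 10, 1 and 2. ■

## 4. The algorithm for large unbalance

Let $\delta=(1-\eta)/2$. Throughout this section $\delta$ is smaller than a suitable absolute constant, and all implied constants are absolute.

Hyperplane rounding is threshold rounding with $t_i^0=\mu_iK/\sigma_i$, where $K$ is an independent standard normal variable. Truncating the biases at $\pm\eta$ ensures balance, but it may cost order $\delta$ on edges that have a nearly integral endpoint. We recover this cost by adding a Hermite polynomial of degree $\Theta(\log(1/\delta))$ to the thresholds. Hermite perturbations of a hyperplane were used by Braverman, Makarychev, Makarychev and Naor [7] to bound the Grothendieck constant.

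Let $m$ now be the largest integer with $m\equiv1\pmod4$ and $m\le0.66\ln(1/\delta)$. Let $H$ be the orthonormal Hermite polynomial of degree $m$. Put
$$\theta=\sqrt{2/\pi}\,E[H(Z)\,\mathrm{sgn}Z]=\frac2\pi\frac{(m-2)!!}{\sqrt{m!}}\ge\frac1{2m},\qquad\gamma=\frac{16\,\delta}{\theta\cdot0.496^m},\qquad T=\Phi^{-1}(1-\delta).$$

**Algorithm 12.**

1. Compute the vectors of Lemma 1 and draw a standard normal $K$.
2. Let $t_i^0=\mu_iK/\sigma_i$ and $d_i=\gamma\,\mu_i^m\sigma_i^{m-1}H(K/\sigma_i)$.
3. Let $\hat d_i$ be $d_i$ truncated to absolute value at most $1/(1+|t_i^0|)$.
4. Let $t_i$ be $t_i^0+\hat d_i$ truncated to $[-T,T]$.
5. Apply *round* with the thresholds $t_i$.

For each $K$ the thresholds are odd in $\mu_i$ and all biases lie in $[-\eta,\eta]$. So Lemma 2 applies.

For small $\delta$ we have $(T-1)^2\ge1.98\ln(1/\delta)\ge3m$. Since $\sigma^2/\mu^2\ge2\ln(1/|\mu|)$, step 4 changes $x_i$ with probability at most
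$$\delta\Pr\{|t_i^0|>T-1\}\le\delta\exp\Big(-\frac{(T-1)^2\sigma_i^2}{2\mu_i^2}\Big)\le\delta|\mu_i|^{3m}.\tag{12}$$
We shall also use the identity
$$\varphi(K)\,e^{-(t_i^0)^2/2}=\varphi(K/\sigma_i).\tag{13}$$

The ratio $\alpha_{GW}$ of hyperplane rounding is attained only at $\rho=0.68915\ldots$. We first treat edges near this value.

**Lemma 13.** *If $0.688\le\rho\le0.69$, the edge is cut with probability at least $\alpha_{GW}(1+\rho)/2-O(\delta^2)$.*

**Proof.** Assume $a\ge|b|$. By (12), step 4 changes $E\Gamma$ by at most $4\delta a^{3m}$. We compare the thresholds $t^0+\hat d$ with $t^0$.

By (2), $|z|$ is bounded away from $1$. So (4) shows that the first two derivatives of $\Gamma$ in $t_a$ are $O(U_a)$ and $O((1+|t_a|)U_a)$, and that the mixed derivative is $O(\sqrt{U_aU_b})$. Between $t^0$ and $t^0+\hat d$, the number $U$ grows by a factor at most $e$. Moreover $|d-\hat d|\le(1+|t^0|)d^2$. Taylor's formula therefore gives
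$$\Gamma(t^0+\hat d)=\Gamma(t^0)+\sum_{l=a,b}\Big(d_l\frac{\partial\Gamma}{\partial t_l}(t^0)+O\big((1+|t_l^0|)\,d_l^2\,e^{-(t^0_l)^2/2}\big)\Big).$$

By (13) and $E[Z^2H(Z)^2]=2m+1$, the remainder for an endpoint with parameters $\mu,\sigma$ has expectation $O(\sqrt m\,\gamma^2|\mu\sigma|^{2m-1})$. This is always $O(\delta^{1.9})$, because $|\mu\sigma|\le0.5$. It is $O(\delta^2)$ when $|\mu|\le0.6$, because then $|\mu\sigma|\le0.48$.

To evaluate the linear terms, let $Y_a=aK+\sigma_aX_a$ and $Y_b=bK+\sigma_bX_b$. Given $Y_a=0$, the variables $K/\sigma_a$ and $Y_b/\sqrt{1-\rho^2}$ are standard normal with correlation $(b-\rho a)/(\sigma_a\sqrt{1-\rho^2})$. For standard normal variables with correlation $x$ one has $E[H(Z')\mid Z]=x^mH(Z)$. So (4) and (13) give
$$E\Big[d_a\frac{\partial\Gamma}{\partial t_a}(t^0)\Big]=\sqrt{2/\pi}\,\gamma\,(a\sigma_a)^m\,E[H(K/\sigma_a)\,\mathrm{sgn}Y_b\mid Y_a=0]=16\,\delta\Big(\frac{P_a}{0.496}\Big)^m,$$
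and similarly for $b$, where
$$P_a=\frac{a(b-\rho a)}{\sqrt{1-\rho^2}},\qquad P_b=\frac{b(a-\rho b)}{\sqrt{1-\rho^2}} .$$

From $|a-b|\le1-\rho$ we get $a(b-\rho a)\ge-(1-\rho)|a|(1-|a|)\ge-0.078$, and likewise for $b$. Thus $P_a,P_b\ge-0.108$. Since $0.66\ln(0.496/0.108)>1$, each linear term is at least $-O(\delta^2)$. If $a\le0.6$, then also $\delta a^{3m}=O(\delta^2)$, and we are done.

Let $a\ge0.6$. We claim that
$$b(a-\rho b)\ge\max\{0.11,\ 0.36\,a^3\}.\tag{14}$$
The left side is concave in $b$, and $a-1+\rho\le b\le\min(a,1+\rho-a)$. We check these bounds on $b$.

- At $b=a-1+\rho$ it equals $(1-\rho)b(1+b)\ge0.31(a-0.312)(a+0.688)$. This exceeds $0.11$. Its quotient by $a^3$ decreases on $[0.6,1]$ and exceeds $0.36$ at $a=1$.
- At $b=a$ it is at least $0.31a^2$. This exceeds $0.11$, and exceeds $0.36a^3$ if $a\le0.86$.
- If $a=1-x$ with $x\le0.14$, then at $b=1+\rho-a$ it equals $(1+\rho)(\rho+x)(1-\rho-x)$. This is concave in $x$, and exceeds the convex function $0.36(1-x)^3$ at $x=0$ and $x=0.14$.

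This proves (14), so $P_b\ge\max\{0.15,\ 0.496a^3\}$. Since $0.66\ln(0.496/0.15)<0.8$, the linear term for $b$ is at least $8\delta a^{3m}+8\delta^{1.8}$. It pays for step 4 and for both remainders. ■

**Lemma 14.** *The conclusion of Lemma 13 also holds when $\rho\notin[0.688,0.69]$.*

**Proof.** Let $\vartheta$ be the angle between $v_i$ and $v_j$. For these edges hyperplane rounding has a surplus:
$$\vartheta/\pi-\alpha_{GW}(1+\rho)/2=\Omega(\vartheta).$$
By (12) and (13), $x_i$ differs from its hyperplane value with probability at most $\delta+O(\gamma|\mu_i\sigma_i|^m)$. This is always $O(\delta^{0.9})$, and it is $O(\delta)$ unless $0.6<|\mu_i|<0.8$.

If $\vartheta\ge\delta^{0.8}$, the surplus covers the loss. If neither endpoint has $0.6<|\mu|<0.8$, it does so unless $\vartheta=O(\delta)$. In that event $1+\rho=O(\delta^2)$ and there is nothing to prove.

There remains the case $\vartheta<\delta^{0.8}$ and, say, $0.6<|\mu_i|<0.8$. The angle $\omega$ between $u_i$ and $u_j$ is then $O(\vartheta)$, and (2) gives $(1+\rho)/2\le\omega^2$. Write $g\cdot u_j=(g\cdot u_i)\cos\omega+Z\sin\omega$. Fix $|K|\le1$, so that $|t_i|\le3$. If $t_j\le t_i$, the edge is cut whenever $0<t_i+g\cdot u_i<\sin\omega$ and $Z<-2$. The case $t_j\ge t_i$ is symmetric. So the edge is cut with probability $\Omega(\omega)$, which exceeds $\omega^2$ for small $\delta$. ■

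**Theorem 15.** *There is an absolute constant $C_0$ such that, for every fixed $\epsilon>0$, a randomized polynomial time algorithm returns a feasible cut of expected weight at least*
$$\big(\alpha_{GW}-C_0(1-\eta)^2-O(\sqrt\epsilon)\big)\,w^* .$$

**Proof.** For small $\delta$ use Algorithm 12. Sum Lemmas 13 and 14 over the edges, and apply Lemmas 1 and 2 together with $w(E)\le2w^*$. For the remaining $\delta$, any feasible cut satisfies the bound once $C_0$ is large enough. ■

## 5. Conclusions

Table 3 compares Theorems 9 and 11 with earlier guarantees. The values are truncated, and the arbitrarily small loss due to $\epsilon$ is omitted.

**Table 3.** Approximation ratios for some values of $\eta$.

| $\eta$ | 0 | 0.05 | 0.1 | 0.2 | 1/3 | 0.5 | 0.8 | 0.95 |
|---|---|---|---|---|---|---|---|---|
| [8] | 0.699 | 0.731 | 0.759 | 0.788 | 0.797 | 0.797 | 0.790 | 0.856 |
| adapted from [1] | 0.8776 | 0.8776 | 0.8776 | 0.8776 | 0.8776 | 0.8776 | 0.8776 | 0.8776 |
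| Algorithm 3 | 0.8776 | 0.87774 | 0.87786 | 0.87807 | 0.8783 | 0.8783 | 0.8783 | 0.8783 |

For $\eta\ge1/3$, Algorithm 3 closes more than 70% of the gap between $0.8776$ and $\alpha_{GW}$. As $\eta\to1$, Algorithm 12 reduces the loss from linear to quadratic in $1-\eta$. Unlike the algorithms of [8], both need many levels of a semidefinite hierarchy, so their running times are polynomials of very high degree. We do not claim that the constant $0.8783$ or the exponent $2$ is optimal.
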